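# Signed Weights Correct Covariate Shift with Polynomially Many Samples in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

When each of $d$ independent features shifts between a source and a target domain, the variance of the density ratio is exponential in $d$. So is the generalization bound of Stojanov, Gong, Carbonell and Zhang (2019) for kernel mean matching on $d$ projected features. We show that, under their assumptions, allowing negative weights makes the sample size polynomial in $d$ at every fixed accuracy. This holds whenever the average kernel value on the source is bounded below, as it is for a Gaussian kernel of median width. It also holds for every product kernel if the one-dimensional density ratios are bounded below. In both cases we find the optimal exponent to first order. In the first case we also find the exact limit of the minimax excess risk: with $d^\alpha$ source points, $\alpha$ not an integer, it is the square root of a Poisson tail probability. Nonnegative weights need exponentially many points on the same class of problems.

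## 1 Introduction

A learner receives $n$ labeled source points $(x_i,y_i)$ and $m$ unlabeled target points $x_i^{te}$, all independent, and must choose a hypothesis with small target risk. Under covariate shift, the two domains share the law of $Y$ given $X$ and differ in the law of $X$. The usual correction weights the source losses by the density ratio [2], or by weights obtained from kernel mean matching (KMM) [3].

Stojanov et al. [1] apply KMM to a projection $Z=\mathbf W^TX\in\mathbb R^d$. Their main result, Theorem 2 of [1], bounds the target excess risk for product kernels and independent projected features. To be informative, it needs a sample size exponential in $d$.

We show that the same assumptions support a much stronger conclusion. Our bound (Theorem 2) replaces the second moment $Q^d$ of the density ratio by the first few terms of the binomial expansion of $(1+(Q-1))^d$. It also replaces the smallest Gram eigenvalue in [1] by the average value of the kernel. Theorem 3 removes the dependence on the kernel when the one-dimensional ratios are bounded below. Theorems 4 and 5 give matching lower bounds for all learners. Proposition 1 shows that the improvement requires dropping the nonnegativity constraint of KMM.

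**Related Work** Guarantees for KMM [3, 4, 5], for importance weighting [6] and for kernel regression under shift [7] depend on the supremum or second moment of the joint density ratio. Importance sampling needs a sample size of about the exponential of the Kullback–Leibler divergence [8]. All these quantities are exponential in $d$ in our setting. Jiao et al. [9] extend [1] to learned nonlinear representations. They assume a bounded joint ratio, and $d$ appears in their rate exponents.

Our weights are a variant of those of Kallus [10] and Hirshberg et al. [11], and the device of comparing the optimized weights with a fixed competitor comes from that line of work. Their bounds also involve the joint ratio. Our contribution is the choice of competitor and the sharp dependence on $d$ that follows from it. Extrapolation by negative weights is discussed in [12].

The closest transfer result that goes beyond density ratios is due to Kalavasis et al. [13]. For polynomials of fixed degree they obtain, for example, a polynomial cost for Gaussian translations. Truncating a product of importance weights to low-order interactions is an idea from slate evaluation [14] and network interference [15, 16]. There the outcome is assumed to have low order, or the omitted terms remain as a bias. We assume neither a degree bound nor smoothness of the kernel. Instead we center the truncation in a way that depends on the kernel, which makes its bias small over the whole unit ball. Risk staircases at $n=d^\alpha$ are known for kernel regression without shift [17]. To our knowledge, the bounds for general product kernels, the Poisson limit and the optimal exponents below are new.

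## 2 Motivation

Suppose each one-dimensional density ratio is at most $T$, and write

$$s=1+\sqrt{2\log(6/\delta)}.$$

The bound in [1] holds with probability $1-\delta$. It consists of the bias caused by the projection and three further terms, one of which is

$$CU^d\,s\,\sqrt{T^{2d}/n+1/m}. \tag{1}$$

Another carries the factor $\tilde\lambda^{-d/2}$, where $\tilde\lambda$ is the smallest eigenvalue of the one-dimensional Gram matrices. The factor $CU^d$ is the scale of the loss, and $U=1$ for the Gaussian kernel. Even relative to this scale, (1) requires $n\gg T^{2d}$.

Now take the source $\mathcal N(0,I_d)$ and the target $\mathcal N(b\mathbf 1,I_d)$ with $b>0$. The density ratio has second moment $e^{b^2d}$. Yet the weight $1+b\sum_jz_j$ reproduces the target mean of every affine function, and its second moment is only $1+b^2d$. For large $d$, this weight is negative on almost half of the source. A convex combination of source points cannot do the same job with a subexponential sample, because with high probability no source point has coordinate average as large as $b$.

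The losses in [1] range over a ball in an arbitrary product RKHS, which contains interactions of every order. Can a weight of polynomial variance handle this whole ball, and what is the best accuracy it can reach?

## 3 A Low-Order Reweighting Approach

Let $P$ and $P'$ be the source and target laws of $Z$. Let $k=\prod_{j=1}^dk_j$ with $k_j(z,z)\le U^2$. Let $\phi_j$ be a measurable feature map of $k_j/U^2$ into a separable Hilbert space, and put $\Phi=\bigotimes_j\phi_j$, so that $\|\Phi\|\le1$. For a real weight function $w$, define

$$\operatorname{err}(w)=\big\|\mathbb E_P[w\Phi]-\mathbb E_{P'}\Phi\big\|,\qquad \|w\|^2=\mathbb E_P\,w^2 .$$

The kernel enters our bound only through its average value

$$\rho=\|\mathbb E_P\Phi\|^2=U^{-2d}\,\mathbb E\,k(Z,\tilde Z)\in[0,1],$$

where $Z,\tilde Z$ are independent source points. For $Q>1$ and an integer $L\ge0$, put

$$\lambda=(Q-1)\log\frac1\rho,\qquad N_L=\sum_{i=0}^L\binom di(Q-1)^i .$$

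Thus $N_d=Q^d$, while $N_L\le(eQd/L)^L$ for $1\le L\le d$.

**Theorem 1:** *Suppose i) $P=\bigotimes_jP_j$ and $P'=\bigotimes_jP'_j$, ii) the ratios $\beta_j=dP'_j/dP_j$ satisfy $\mathbb E_{P_j}\beta_j^2\le Q$, and iii) $\rho>0$. Then for every $L\ge0$ there is a weight $w_L$ with*

$$\operatorname{err}(w_L)^2\le\frac{\lambda^{L+1}}{(L+1)!},\qquad \|w_L\|^2\le\frac{N_L}{\rho^2}.$$

For given $\rho$, the error bound does not depend on $d$. All proofs are in the Appendix.

### 3.1 Constructing the Weight

Let $p_j=\mathbb E_{P_j}\phi_j$, $q_j=\mathbb E_{P'_j}\phi_j$ and $c_j=\max\{0,\langle p_j,q_j\rangle\}/\|p_j\|^2$. We write each $\beta_j$ as $c_j+(\beta_j-c_j)$, expand the product, and keep the terms of order at most $L$:

$$w_L=\sum_{|S|\le L}\ \prod_{j\in S}(\beta_j-c_j)\prod_{j\notin S}c_j .$$

Centering at $c_j$, rather than at $1$, makes the kernel embeddings of the terms orthogonal. Their squared norms then add, and the discarded part is bounded by the tail of a sum of independent Bernoulli variables.

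### 3.2 Estimating the Weights via Signed Kernel Mean Matching

The learner does not need to know $w_L$, $L$, $Q$ or $\rho$. Let $z_i=\mathbf W^Tx_i$ and $\hat\mu=\frac1m\sum_i\Phi(\mathbf W^Tx_i^{te})$. The procedure has two steps.

**(1)** Find a minimizer $\hat v$, over all of $\mathbb R^n$, of

$$F(v)=\Big\|\sum_{i=1}^nv_i\Phi(z_i)-\hat\mu\Big\|+s\|v\|_2 .$$

This is a convex problem that involves only kernel evaluations.

**(2)** Return a minimizer $\hat\theta$ of $\sum_i\hat v_i\,l(z_i,y_i,\theta)$ over the hypothesis class $\mathcal G$.

If step (2) is solved approximately, its optimization error is added to the risk bounds below.

## 4 Theoretical Analysis

We treat $\mathbf W$ as fixed. If it is learned from separate data, we condition on it. As in [1], the target risk is

$$R^{te}(\theta)=\frac1m\sum_{i=1}^m\mathbb E\big[l(\mathbf W^TX,Y,\theta)\mid X=x_i^{te}\big].$$

Let $R^*_W=\inf_{\mathcal G}R^{te}$, and let $R^*$ be the optimal risk without projection. The normalized excess risk is

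$$\Delta(\theta)=\frac{R^{te}(\theta)-R^*_W}{2CU^d}.$$

We use the assumptions of [1], stated for the projected features.

**A1** The kernel is a product kernel with $k_j(z,z)\le U^2$.

**A2** For each $\theta\in\mathcal G$ there are $\Lambda_\theta,\Theta_\theta$ of norm at most $C$ such that

$$l(z,y,\theta)=U^d\langle\Psi(z,y),\Lambda_\theta\rangle,\qquad \mathbb E[l(Z,Y,\theta)\mid X=x]=U^d\langle\Phi(\mathbf W^Tx),\Theta_\theta\rangle .$$

Here $\Psi$ takes values in the unit ball of a separable Hilbert space.

**A3** The coordinates of $Z$ are independent in each domain, and $\mathbb E_{P_j}\beta_j^2\le Q$.

Our $Q$ is a population second moment. The hypothesis $\beta_j\le T$ of [1] allows $Q=T$. We do not need bounded ratios, nor admissibility or differentiability of the loss.

**Theorem 2:** *Under **A1**–**A3**, with probability at least $1-\delta$,*

$$\Delta(\hat\theta)\le\Gamma+\frac s{\sqrt m},\qquad\text{and hence}\qquad |R^{te}(\hat\theta)-R^*|\le|R_W^*-R^*|+2CU^d\Big(\Gamma+\frac s{\sqrt m}\Big),$$

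*where*

$$\Gamma=\min\left\{6s\sqrt{\frac{Q^d}n},\ \ \min_{0\le L\le d}\left[\sqrt{\frac{\lambda^{L+1}}{(L+1)!}}+\frac{6s}\rho\sqrt{\frac{N_L}n}\right]\right\}.$$

*The second entry is omitted if $\rho=0$.*

The projection bias is the same as in [1]. The first entry of $\Gamma$ is a standard second-moment bound. With $Q=T$, it shows that the rest of our bound never exceeds $13$ times the single term (1).

The second entry is the improvement. If $\rho$ is bounded below, then $\Delta(\hat\theta)\le\varepsilon$ is reached with

$$n=O(d^L/\varepsilon^2),\qquad m=O(1/\varepsilon^2),\qquad L=(2+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},$$

where $L$ does not depend on $d$.

The usual choices of kernel width make $\rho$ bounded below. Take $k=\exp(-\|z-z'\|^2/\sigma^2)$. If $\sigma$ is at least the median of $\|Z-\tilde Z\|$, then $\rho\ge1/(2e)$. If the source features have unit variance and $\sigma^2=d/2$, Jensen's inequality gives $\rho\ge e^{-4}$.

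The constant $C$ need not grow with $d$ either. Suppose $|Y|\le1$ and $\mathbb E[Y|X]=f(Z)$, and suppose $f$ and all hypotheses $g$ lie in the unit ball of a Gaussian kernel $k_0$ with feature map $\Phi_0$. The loss $g^2-2gy$ has the same excess risk as the squared loss. It satisfies **A2** for the Gaussian kernel $k=k_0^2$ with $U=1$ and $C=\sqrt{10}$, by taking

$$\Psi=(\Phi_0\otimes\Phi_0,\,-2y\Phi_0)/\sqrt5,\qquad\Lambda=\sqrt5\,(g\otimes g,\,g),\qquad\Theta=g\otimes(g-2f).$$

For narrow kernels, $\rho$ can be exponentially small. A lower bound on each one-dimensional ratio removes $\rho$ altogether, although the joint ratio may still be exponentially large or small.

**Theorem 3:** *Assume **A1**–**A3**, $\beta_j\ge\tau>0$, and $\mathbb E_{P_j}[1/\beta_j]\le Q'$ for some $Q'>1$. For $\varepsilon\in(0,1)$, put*

$$r=1-\frac1{Q'},\qquad L=\left\lfloor\frac{2\log(1/\varepsilon)}{\log(1/r)}\right\rfloor,\qquad\nu=\frac4\tau\log\max\{Q,4\}.$$

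*Then, for any product kernel, with probability at least $1-\delta$,*

$$\Delta(\hat\theta)\le\varepsilon+6s\sqrt{\frac{\varepsilon^{-\nu}N_L}n}+\frac s{\sqrt m}.$$

Independence can also be relaxed. The next statement covers, for instance, mixtures of Gaussians with identity covariance.

**Corollary 1:** *Assume **A1** and **A2**. Suppose $P\ge\pi P^0$ for a product law $P^0$ and some $\pi>0$. Suppose $P'$ is a finite mixture of product laws, each satisfying **A3** relative to $P^0$. Then Theorem 2 holds with $\pi n$ in place of $n$ in $\Gamma$, and with $\rho$ computed under $P^0$.*

## 5 Optimality

We now evaluate the procedure against all possible learners. Fix $\delta\in(0,1/4]$. A learner outputs an element of $\mathcal G$. It may be randomized, and may know everything except the conditional law of $Y$.

For a class of problems, let $\Delta^*(d,n,m)$ be the infimum of the $\varepsilon$ for which some learner attains $\Delta\le\varepsilon$ with probability at least $1-\delta$ on every problem in the class. Let $n^*(\varepsilon,d)$ be the least $n$ at which accuracy $\varepsilon$ is attainable in this sense with $m=\lceil(3s/\varepsilon)^2\rceil$. All our lower bounds hold for every $m$.

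**Theorem 4:** *Fix $Q>1$ and $\rho_0\in(0,1)$, and put $\lambda_0=(Q-1)\log(1/\rho_0)$. Consider all problems that satisfy **A1**–**A3** and $\rho\ge\rho_0$.*

*(a) For all $d,m\ge1$ and $L\ge0$,*

$$n\le\frac1{32}\left(\frac{2(Q-1)^2d}{\lambda_0Q^2}\right)^{L+1}\quad\Longrightarrow\quad\Delta^*\ge\sqrt{\Pr\{\mathrm{Poisson}(\lambda_0)>L\}}.$$

*(b) If $\alpha>0$ is not an integer, $n=\lfloor d^\alpha\rfloor$ and $d,m\to\infty$, then*

$$\Delta^*\longrightarrow\sqrt{\Pr\{\mathrm{Poisson}(\lambda_0)>\alpha\}},$$

*and $\hat\theta$ attains this limit.*

*(c) As $\varepsilon\to0$ with $d\ge\log(1/\varepsilon)$,*

$$\log n^*(\varepsilon,d)=(2+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\,\log d .$$

*(d) If the condition $\rho\ge\rho_0$ is dropped, then $\Delta^*\ge\min\{1,\frac14\sqrt{Q^d/n}\}$.*

For example, take $Q=2$ and $\rho_0=1/e$. The limit in (b) is about $0.80$, $0.51$, $0.28$ and $0.14$ for $\alpha$ in $(0,1)$, $(1,2)$, $(2,3)$ and $(3,4)$.

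The lower bounds in (a)–(c) use the Gaussian kernel and ratios bounded by $T=Q$. Part (d) shows that **A1**–**A3** alone cannot give a polynomial bound, so some parameter such as $\rho$ or $\tau$ must appear.

The exponent in Theorem 3 is sharp for each individual pair of marginals with bounded ratio. It is governed by the *reverse* chi-square divergence $Q'-1$.

**Theorem 5:** *Fix distinct laws $P_1,P_1'$ on $\mathbb R$ whose ratio $\beta_1$ is bounded above and away from zero. Let $Q'=\mathbb E_{P_1}[1/\beta_1]$ and $r=1-1/Q'$. Consider all problems satisfying **A1** and **A2** with $P=P_1^{\otimes d}$ and $P'=(P_1')^{\otimes d}$. As $\varepsilon\to0$ with $\log(1/\varepsilon)=o(d)$,*

$$\log n^*(\varepsilon,d)=(2+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/r)}\,\log\frac d{\log(1/\varepsilon)} .$$

Finally, no sharper analysis of ordinary KMM could yield Theorem 2.

**Proposition 1:** *For every $Q_0\in(1,Q)$ there is $\varepsilon_0=\varepsilon_0(Q,Q_0,\rho_0)>0$ with the following property. For every $d$, the class of Theorem 4 contains a Gaussian-kernel problem on which, with probability at least $1-nQ_0^{-d}$, weighted risk minimization has $\Delta\ge\varepsilon_0$ for all nonzero nonnegative weight vectors simultaneously.*

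This covers KMM, the true density ratio, clipped ratios, and nonnegative weights chosen after seeing the labels.

## 6 Conclusion and Discussions

For product kernels of the usual width, the exponential sample size in [1] is the cost of keeping the weights nonnegative. Signed weights need polynomially many points and attain the exact limiting minimax risk.

The results have three limitations. First, the extrapolation relies on **A2**, and errors are measured on the scale $CU^d$, as in [1]. Second, negative weights can make step (2) nonconvex, so our guarantees concern sample size and not running time. Third, we do not analyze the estimation of $\mathbf W$. Treating an approximately sufficient projection, and finding the limit in Theorem 4(b) at integer $\alpha$, remain open.

## Appendix

### A Upper Bounds

Put $b_j=1-\|p_j\|^2$. Since $\rho=\prod_j(1-b_j)$, we have $\sum_jb_j\le\log(1/\rho)$. Also, $q_j-p_j=\mathbb E_{P_j}[(\beta_j-1)(\phi_j-p_j)]$ and $\mathbb E_{P_j}\|\phi_j-p_j\|^2\le b_j$. Cauchy–Schwarz therefore gives

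$$\|q_j-p_j\|^2\le(Q-1)\,b_j. \tag{2}$$

The first lemma analyzes the weight of Section 3.1, while allowing a set $H$ of coordinates to keep their exact ratios.

**Lemma 1:** *Assume **A1** and **A3**. Partition $\{1,\dots,d\}$ into $H$ and $I$, with $\rho_I:=\prod_{j\in I}\|p_j\|^2>0$. For every $L\ge0$ there are a weight $w$ and numbers $0\le e_j\le\min\{\|q_j\|^2,\|q_j-p_j\|^2\}$, $j\in I$, such that $\|w\|^2\le Q^{|H|}\rho_I^{-2}N_L$ and*

$$\operatorname{err}(w)^2\le\sum_{S\subseteq I,\,|S|>L}\ \prod_{j\in S}e_j\prod_{j\in I\setminus S}(\|q_j\|^2-e_j)\ \le\ \Pr\Big\{\sum_{j\in I}B_j>L\Big\}, \tag{3}$$

*where the $B_j$ are independent $\mathrm{Bernoulli}(e_j)$ variables.*

*Proof.* For $j\in I$, take $c_j$ as in Section 3.1, so that $0\le c_j\le1/\|p_j\|$. Put $u_j=q_j-c_jp_j$ and $e_j=\|u_j\|^2$. The vector $c_jp_j$ is the point nearest to $q_j$ on the ray $\{cp_j:c\ge0\}$. Hence

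$$u_j\perp c_jp_j,\qquad\|c_jp_j\|^2=\|q_j\|^2-e_j,\qquad e_j\le\|q_j-p_j\|^2 .$$

Define

$$w=\prod_{j\in H}\beta_j\cdot\sum_{S\subseteq I,\,|S|\le L}\ \prod_{j\in S}(\beta_j-c_j)\prod_{j\in I\setminus S}c_j .$$

For $S\subseteq I$, let $\mu_S$ be the tensor whose $j$-th factor is $q_j$ on $H$, $u_j$ on $S$, and $c_jp_j$ on $I\setminus S$. By independence,

$$\mathbb E_P[w\Phi]=\sum_{|S|\le L}\mu_S,\qquad\mathbb E_{P'}\Phi=\sum_{S\subseteq I}\mu_S .$$

For $S\ne S'$, the tensors $\mu_S$ and $\mu_{S'}$ have orthogonal factors in some coordinate. So $\operatorname{err}(w)^2=\sum_{|S|>L}\|\mu_S\|^2$. Both inequalities in (3) now follow from $\|q_j\|\le1$.

To bound the norm, write $\beta_j-c_j=(\beta_j-1)+(1-c_j)$. Expand the sum in $w$ in the functions $g_V=\prod_{j\in V}(\beta_j-1)$, $V\subseteq I$. These are orthogonal in $L^2(P)$, and $\|g_V\|^2\le(Q-1)^{|V|}$. The coefficient of $g_V$ is

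$$\sum_{V\subseteq S\subseteq I,\ |S|\le L}\ \prod_{j\in S\setminus V}(1-c_j)\prod_{j\in I\setminus S}c_j .$$

It vanishes when $|V|>L$. Otherwise its absolute value is at most

$$\prod_{j\in I\setminus V}(c_j+|1-c_j|)\le\prod_{j\in I}\max\{1,c_j^2\}\le1/\rho_I .$$

So the sum has second moment at most $N_L/\rho_I^2$. The independent factor $\prod_{j\in H}\beta_j$ has second moment at most $Q^{|H|}$. ∎

**Proof of Theorem 1.** Take $H=\emptyset$. By (2), $\sum_je_j\le\lambda$. A union bound over the sets of size $L+1$ gives

$$\Pr\Big\{\sum_jB_j>L\Big\}\le\sum_{|S|=L+1}\prod_{j\in S}e_j\le\frac{\lambda^{L+1}}{(L+1)!}.\qquad∎$$

**Lemma 2:** *Assume only **A1** and **A2**. For each fixed $w\in L^2(P)$, with probability at least $1-\delta$,*

$$\Delta(\hat\theta)\le\operatorname{err}(w)+\frac{6s\|w\|}{\sqrt n}+\frac s{\sqrt m}.$$

*Proof.* Let $t=\log(6/\delta)$, so that $s=1+\sqrt{2t}$. Condition on all covariates, which fixes $\hat v$. The variable

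$$G=\Big\|\sum_i\hat v_i\big(\Psi(z_i,y_i)-\mathbb E[\Psi(z_i,Y)\mid X=x_i]\big)\Big\|$$

has mean at most $\|\hat v\|_2$. Changing $y_i$ changes it by at most $2|\hat v_i|$. By McDiarmid's inequality, $G\le s\|\hat v\|_2$ except with probability $e^{-t}$. In that case **A2** gives, for all $\theta$,

$$\Big|\sum_i\hat v_i\,l(z_i,y_i,\theta)-R^{te}(\theta)\Big|\le CU^d\Big(G+\Big\|\sum_i\hat v_i\Phi(z_i)-\hat\mu\Big\|\Big)\le CU^dF(\hat v).$$

Thus $\Delta(\hat\theta)\le F(\hat v)$. The same concentration argument gives $\|\hat\mu-\mathbb E_{P'}\Phi\|\le s/\sqrt m$ except with probability $e^{-t}$.

It remains to exhibit a vector $v$ with small $F(v)$. If $\|w\|=0$, take $v=0$. Otherwise put

$$M=\|w\|^2,\qquad K=\sqrt{Mn/t},\qquad\bar w=w\,\mathbf 1\{|w|\le K\},\qquad v_i=\bar w(z_i)/n .$$

The truncation costs $\|\mathbb E_P[(w-\bar w)\Phi]\|\le M/K=\sqrt{Mt/n}$.

We use the following inequality [18, Lemma 2]. If $\xi_i$ are i.i.d. in a Hilbert space and $\|\xi_i\|\le A$, then except with probability $2e^{-t}$,

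$$\Big\|\frac1n\sum_i\xi_i-\mathbb E\xi\Big\|\le\frac{2At}n+\sqrt{\frac{2t\,\mathbb E\|\xi\|^2}n}.$$

Apply it to $\bar w\Phi$, and to $\bar w^2$ with $\mathbb E\bar w^4\le K^2M$. This gives

$$\Big\|\sum_iv_i\Phi(z_i)-\mathbb E_P[\bar w\Phi]\Big\|\le(2+\sqrt2)\sqrt{\frac{Mt}n},\qquad\|v\|_2^2\le(3+\sqrt2)\frac Mn .$$

Therefore

$$F(\hat v)\le F(v)\le\operatorname{err}(w)+\frac s{\sqrt m}+\Big[(3+\sqrt2)\sqrt t+s\sqrt{3+\sqrt2}\Big]\sqrt{\frac Mn}.$$

Since $\sqrt t\le s/\sqrt2$, the bracket is at most $6s$. The total failure probability is at most $6e^{-t}=\delta$. ∎

**Proof of Theorem 2.** The minimizing entry of $\Gamma$ does not depend on the data. Apply Lemma 2 to the corresponding weight. This is either a weight $w_L$ from Theorem 1, or $\prod_j\beta_j$, which has error zero and second moment at most $Q^d$. ∎

**Proof of Theorem 3.** By Lemma 2, it suffices to find $w$ with $\operatorname{err}(w)\le\varepsilon$ and $\|w\|^2\le\varepsilon^{-\nu}N_L$. Put $a_j=1-\|q_j\|^2$. If $\sum_ja_j\ge2\log(1/\varepsilon)$, then $\|\mathbb E_{P'}\Phi\|^2=\prod_j(1-a_j)\le\varepsilon^2$, and $w=0$ works. So assume $\sum_ja_j<2\log(1/\varepsilon)$.

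Since $\beta_j\ge\tau$, the law $P'_j$ is a mixture that gives weight $\tau$ to $P_j$. Convexity yields $\|q_j\|^2\le\tau\|p_j\|^2+1-\tau$, that is, $b_j\le a_j/\tau$.

Use Lemma 1 with $H=\{j:b_j>1/2\}$. We have $|H|\le2\sum_{j\in H}b_j$, and $1-b\ge4^{-b}$ on $[0,1/2]$. Hence

$$Q^{|H|}\rho_I^{-2}\le\max\{Q,4\}^{2\sum_jb_j}\le\varepsilon^{-\nu}.$$

Next, $\mathbb E_{P'_j}[\beta_j^{-2}]=\mathbb E_{P_j}[1/\beta_j]\le Q'$. So (2), with the two domains exchanged, gives $e_j\le(Q'-1)a_j$. Multiply the term of $S$ in (3) by $r^{L+1-|S|}\ge1$, and extend the sum to all $S\subseteq I$. As $1/r-1=1/(Q'-1)$, we obtain

$$\operatorname{err}(w)^2\le r^{L+1}\prod_{j\in I}\Big(1-a_j+\frac{e_j}{Q'-1}\Big)\le r^{L+1}\le\varepsilon^2.\qquad∎$$

**Proof of Corollary 1.** For each target component, take the weight relative to $P^0$ from the proof of Theorem 2. Let $\tilde w$ be their average under the mixture proportions. By convexity, $\tilde w$ satisfies the same error and norm bounds for the pair $(P^0,P')$. Put $w=\tilde w\,dP^0/dP$. Then $\mathbb E_P[w\Phi]=\mathbb E_{P^0}[\tilde w\Phi]$ and $\mathbb E_Pw^2\le\pi^{-1}\mathbb E_{P^0}\tilde w^2$. Apply Lemma 2. ∎

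### B Optimality

All hard problems have $X=Z$, $\mathcal G=\{-1,1\}$, $|Y|\le1$ and $l(z,y,\theta)=-CU^d\theta y$. Assumption **A2** then holds with $\Psi=y$ whenever $f=\mathbb E[Y\mid Z=\cdot\,]$ lies in the unit ball of the normalized kernel. Such an $f$ satisfies $|f|\le1$. Let $\bar f$ be the average of $f$ over the target sample. Choosing the sign opposite to that of $\bar f$ gives $\Delta=|\bar f|$.

The next lemma is Le Cam's two-point argument.

**Lemma 3:** *Let $f$ lie in the unit ball, with $n\,\mathbb E_Pf^2\le1/16$ and $\Pr\{\bar f\ge\varepsilon\}\ge7/8$ for some $\varepsilon>0$. Consider the two problems with $Y\in\{-1,1\}$ and regression functions $f$ and $-f$. Every learner has $\Pr\{\Delta\ge\varepsilon\}>1/4$ on at least one of them.*

*Proof.* The Hellinger affinity for one labeled point is $\mathbb E_P\sqrt{1-f^2}\ge1-\mathbb E_Pf^2$. For $n$ points it is at least $15/16$. The total variation distance is therefore at most $\sqrt{1-(15/16)^2}<0.35$. The target sample is independent of the source sample and has the same law in both problems. Given any target sample with $\bar f\ge\varepsilon$, the two probabilities of choosing the wrong sign average at least $0.325$. Finally, $\frac78\cdot0.325>\frac14$. ∎

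**Lemma 4:** *Let $h>0$, $\zeta(x)=\sqrt{h/d}\,\sum_jx_j$ and $\sum_{i\ge0}\kappa_i^2\le1$. Then*

$$f(x)=e^{-h\|x\|^2/2}\sum_{i\ge0}\kappa_i\frac{\zeta(x)^i}{\sqrt{i!}}$$

*lies in the unit ball of the kernel $e^{-h\|x-x'\|^2/2}$. Suppose also that $\kappa_i=0$ for $i<\ell$, where $\ell\ge1$, and that the $x_j$ are independent, centered and confined to intervals of length $\omega$. Then $\mathbb Ef^2\le2(h\omega^2/2)^\ell$.*

*Proof.* The kernel has the feature map $e^{-h\|x\|^2/2}\bigoplus_i(\sqrt h\,x)^{\otimes i}/\sqrt{i!}$. The function $f$ is the inner product of this map with $\bigoplus_i\kappa_i(\mathbf 1/\sqrt d)^{\otimes i}$, a vector of norm at most one.

By Cauchy–Schwarz and $\zeta^2\le h\|x\|^2$,

$$f^2\le e^{-h\|x\|^2}\sum_{i\ge\ell}\frac{\zeta^{2i}}{i!}\le e^{\zeta^2-h\|x\|^2}\,\frac{\zeta^{2\ell}}{\ell!}\le\frac{\zeta^{2\ell}}{\ell!}.$$

Hoeffding's inequality gives $\Pr\{\zeta^2>u\}\le2e^{-2u/(h\omega^2)}$. Integrating, $\mathbb E\zeta^{2\ell}\le2\,\ell!\,(h\omega^2/2)^\ell$. ∎

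**The binary instance.** Let $P_j=\mathrm{Bernoulli}(1/Q)$, and let $P'_j$ be the point mass at $1$. Then $\beta_j\le Q$ and $\mathbb E_{P_j}\beta_j^2=Q$. Use the normalized kernel $e^{-h\|z-z'\|^2/2}$ with

$$h=\frac{\lambda_0Q^2}{(Q-1)^2d}.$$

Each source coordinate has variance $(Q-1)/Q^2$, so Jensen's inequality gives $\rho\ge e^{-hd(Q-1)/Q^2}=\rho_0$. We apply Lemma 4 with $x_j=z_j-1/Q$ and $\omega=1$. Every target point equals $\mathbf 1$, and there $h\|x\|^2=\lambda_0$ and $\zeta=\sqrt{\lambda_0}$.

**Proof of Theorem 4.**

(a) In the binary instance, let $\kappa$ be the unit vector proportional to $\mathbf 1\{i>L\}\sqrt{\lambda_0^i/i!}$. Then, with certainty,

$$\bar f=e^{-\lambda_0/2}\Big(\sum_{i>L}\frac{\lambda_0^i}{i!}\Big)^{1/2}=\sqrt{\Pr\{\mathrm{Poisson}(\lambda_0)>L\}}.$$

Lemma 4 gives $\mathbb E_Pf^2\le2(h/2)^{L+1}$. The hypothesis on $n$ then gives $n\,\mathbb E_Pf^2\le1/16$, and Lemma 3 applies.

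(b) Let $L=\lfloor\alpha\rfloor$. The lower bound follows from (a), because $n=o(d^{L+1})$.

For the upper bound, fix $\eta\in(0,1)$ and take any problem in the class. Use Lemma 1 with $H=\{j:(Q-1)b_j>\eta\}$. Then $|H|\le\lambda_0/\eta$, so uniformly over the class,

$$\|w\|^2\le Q^{\lambda_0/\eta}\rho_0^{-2}N_L=O(d^L)=o(n).$$

By (2), $e_j\le\eta$ on $I$ and $\sum_{j\in I}e_j\le\lambda_0$. A $\mathrm{Bernoulli}(e_j)$ variable is stochastically dominated by a Poisson variable of mean $-\log(1-e_j)\le e_j/(1-\eta)$. So (3) gives

$$\operatorname{err}(w)^2\le\Pr\{\mathrm{Poisson}(\lambda_0/(1-\eta))>L\}.$$

Apply Lemma 2, let $d,m\to\infty$, and then let $\eta\to0$.

(c) Let $L$ be the least integer with $\lambda_0^{L+1}/(L+1)!\le\varepsilon^2/9$. By Stirling's formula, $L\sim2\log(1/\varepsilon)/\log\log(1/\varepsilon)$, so eventually $1\le L\le d$. By Theorem 2, it suffices to take

$$n=\big\lceil(18s/\rho_0)^2\,\varepsilon^{-2}N_L\big\rceil .$$

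We have $\varepsilon^{-2}\le(L+1)!/\lambda_0^{L+1}$ and $N_L\le(eQd/L)^L$. Hence $n\le d^Le^{O(L)}$, which is the upper bound.

Conversely, let $L$ be the largest integer with $e^{-\lambda_0}\lambda_0^{L+1}/(L+1)!>\varepsilon^2$. It has the same asymptotics, and (a) gives $\log n^*\ge L\log d-O(L)$.

(d) Keep the binary marginals, and use the normalized kernels $\mathbf 1\{z_j=z'_j\}$ on $\{0,1\}$. Apply Lemma 3 to

$$f(z)=\min\Big\{1,\tfrac14\sqrt{Q^d/n}\Big\}\,\mathbf 1\{z=\mathbf 1\}.\qquad∎$$

**Proof of Theorem 5.** Theorem 3 with accuracy $\varepsilon/3$ gives

$$\log n^*\le L\log(eQd/L)+O(\log(1/\varepsilon)),\qquad L\sim\frac{2\log(1/\varepsilon)}{\log(1/r)}.$$

This is the upper bound, since $d/\log(1/\varepsilon)\to\infty$.

For the lower bound, note that $Q'>1$ because $P_1\ne P_1'$. Set

$$x_j=\frac{Q'-1/\beta_1(z_j)}{\sqrt{Q'-1}}.$$

This variable lies in an interval of fixed length $\omega$. It has mean $0$ under $P_1$. Under $P'_1$ it has mean $\sqrt{Q'-1}$ and variance $1$, so its second moment is $Q'$.

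Fix $\vartheta\in(0,1)$. Let $\ell$ be an even integer nearest to $2\vartheta\log(1/\varepsilon)/\log(1/r)$, and put $h=\ell/(Q'd)$. Use the product kernel $e^{-h\|x-x'\|^2/2}$ and the function

$$f=e^{-h\|x\|^2/2}\,\zeta^\ell/\sqrt{\ell!}\ \ge0 .$$

Let $\eta=d^{-1/4}$. Call a target point good if

$$\frac1d\sum_jx_j\ge(1-\eta)\sqrt{Q'-1}\qquad\text{and}\qquad\frac1d\|x\|^2\le(1+\eta)Q'.$$

By Chebyshev's inequality, a target point is good with probability $1-O(d^{-1/2})$. At a good point, $\zeta^2\ge(1-\eta)^2\ell r$ and $h\|x\|^2\le(1+\eta)\ell$. Using $\ell!\le e\sqrt\ell\,(\ell/e)^\ell$, we get

$$f^2\ge\frac{r^\ell e^{-\eta\ell}(1-\eta)^{2\ell}}{e\sqrt\ell}=\varepsilon^{2\vartheta+o(1)}.$$

By Markov's inequality, at least half of the target points are good with probability $1-O(d^{-1/2})$, uniformly in $m$. Since $f\ge0$, eventually $\Pr\{\bar f\ge2\varepsilon\}\ge7/8$. Lemmas 3 and 4 now give

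$$n^*>\frac1{32}\Big(\frac{2Q'd}{\omega^2\ell}\Big)^\ell .$$

Take logarithms and let $\vartheta\uparrow1$. ∎

**Proof of Proposition 1.** The divergence $\mathrm{KL}(\mathrm{Bernoulli}(z_0)\,\|\,\mathrm{Bernoulli}(1/Q))$ tends to $\log Q$ as $z_0\uparrow1$. Choose $z_0\in(1/Q,1)$ for which it is at least $\log Q_0$.

In the binary instance, put $\zeta_0=\sqrt{hd}\,(z_0-1/Q)$. This number does not depend on $d$, and $\zeta_0<\sqrt{\lambda_0}$. Let $Y=f(Z)$, where

$$f=e^{-h\|x\|^2/2}\,\frac{\zeta-\zeta_0}{\sqrt{1+\zeta_0^2}}.$$

By Lemma 4, $f$ lies in the unit ball.

By the Chernoff bound and a union bound, with probability at least $1-nQ_0^{-d}$ every source point has coordinate average below $z_0$. All source labels are then negative, so every nonzero nonnegative weighting selects $\theta=-1$. Its excess risk is

$$\Delta=\bar f=\frac{e^{-\lambda_0/2}\,(\sqrt{\lambda_0}-\zeta_0)}{\sqrt{1+\zeta_0^2}}=:\varepsilon_0>0.\qquad∎$$

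Regularization does not remove this obstacle. With $\mathcal G=[-1,1]$ and any ridge penalty, the selected $\theta$ is at most $0$ on the same event, so $\Delta\ge\varepsilon_0/2$.
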